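# The Price of Grouping in Pursuit-Evasion Games: Two Coordinated Pursuers Can Be Worth Nearly √n Independent Memoryless Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

The Equilibrium Policy Generalization framework of Lu et al. scales to many pursuers by splitting them into small teams. Each team acts only on its own positions and the evader's. We show that this can lose a polynomial factor, however the team policies are chosen. For all fixed $g<k$, we construct diameter-two graphs with at most $n$ vertices on which $k$ coordinated pursuers capture in $O(\log^2 n)$ steps, while fixed memoryless teams of size at most $g$ need $\tilde\Omega(n^{(k-g)/(2k-2)})$ pursuers to force capture with a pure policy. The bound is unconditional, allows a common clock, and extends to the capture probability of randomized policies. It is $\tilde\Omega(\sqrt n)$ for $g=1,k=2$, and also for every fixed $g$ when $k=\lceil\log_2 n\rceil$. On diameter-two graphs this is optimal up to logarithms. We also determine the exponent of team memory at which the polynomial loss disappears. Finally, assuming injective one-way functions secure against circuits, we prove an $n^{1/2-\varepsilon}$ bound for all polynomial-size joint policies, on graphs where $n^\varepsilon$ optimal pursuers suffice.

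## 1 Introduction

A pursuit-evasion game (PEG) with $m$ pursuers on $n$ vertices has $n^{m+1}$ states, so dynamic programming (DP) is practical only for small $m$. Equilibrium Policy Generalization (EPG) [1] uses two devices to go further. Its *grouping mechanism* divides the pursuers into teams of two or three and runs the DP policy in each team. Its *sequence model* represents the joint policy by a neural network. Both perform well on city maps. Later work extends the network approach to partial observability [2] and uses solutions of sub-team games to guide tree search [3].

Existing theory does not measure what these devices give up. Exact solution is EXPTIME-complete [4], but a few extra pursuers might still compensate for a simpler policy. Some graphs require $\Omega(\sqrt n)$ pursuers [5], and $\tilde O(\sqrt n)$ suffice when the diameter is polylogarithmic [6], but these bounds concern fully coordinated teams. The closest comparison we know is by Casini and Garulli [7], who study the capture time of one decentralized three-pursuer strategy in the plane.

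It is also not enough to observe that a single small team can lose. One pursuer loses on a long cycle, yet two independent pursuers win if one waits and the other circles. A lower bound must defeat every such division of labor. This leads to the following question:

*If a few coordinated pursuers win quickly, how many pursuers may a scalable policy need?*

Our contributions are as follows. All the constructed graphs have diameter two.

- We prove that fixed memoryless teams of size $g$ can need $\tilde\Omega(n^{(k-g)/(2k-2)})$ pursuers where $k>g$ coordinated pursuers suffice. One additional member per team can thus be worth $\tilde\Omega(n^{1/(2g)})$ pursuers. We know of no earlier superconstant separation of this kind.
- We show that the loss remains polynomial when each team has $n^\beta$ memory states with $\beta<k-g$, and disappears at $\beta=k-g$.
- Assuming injective one-way functions, we show that polynomial-size joint policies can need $n^{1/2-\varepsilon}$ pursuers where $n^\varepsilon$ suffice. This includes networks trained on the test graph itself.
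- We observe that $2\sqrt n$ independent memoryless pursuers always suffice at diameter two. The exponent $1/2$ is therefore optimal on this class.

The pursuer counts above refer to pure policies. For randomized policies we bound the probability of capture within a given time.

## 2 Preliminaries

### 2.1 Graph-Based Pursuit-Evasion Game

**Rules.** We use the no-exit game of [1] on a connected undirected graph. In each step, all agents simultaneously stay or cross an edge. Capture occurs when some pursuer is within distance one of the evader. Capture at time $t$ pays $\gamma^t$, where $0<\gamma<1$. Section 4.2 treats the variant in which half of the pursuers must be adjacent.

**DP table.** Let $D(s)$ be the least number of steps within which a pure, possibly history-dependent, strategy forces capture from state $s$. The algorithm of [1] computes this table, and its pure Markov policy captures within $D(s)$ steps [2, Theorems 2 and 3]. The Nash value is at least $\gamma^{D(s)}$.

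### 2.2 Scalable Policies and Gaps

Throughout, $n$ is an upper bound on the number of vertices.

**Grouped policy.** A *$(g,\beta)$-grouped policy* fixes a partition of the pursuers into teams of size at most $g$. Each team has a private memory with at most $n^\beta$ states. Its move and its next memory state are functions of the time, its members' positions, the evader's position, and its memory.

These functions are arbitrary. They may differ between teams and may depend on the graph and the initial state. A randomized grouped policy is any mixture of pure ones, so shared randomness is allowed. The mechanism of [1] is a special case with $g=3$ and $\beta=0$.

**Policy of size $Z$.** Such a policy computes every step by a Boolean circuit with at most $Z$ gates. The circuit maps the global state, a memory string, and fresh random bits to the joint move and a new memory string. It may depend on the graph in any way. It is pure if it uses no random bits.

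**Gap.** A graph has a *$(k,H,R)$-gap* against a class of policies if the following hold.

- **(G1)** With $k$ pursuers, $D(s)\le H$ at every state $s$.
- **(G2)** There is a random evader walk, independent of the pursuers, with the following property. For all $m,t\ge1$, every $m$-pursuer policy in the class, from any initial placement, captures it within $t$ steps with probability at most $tm/R$.
- **(G3)** For every pure policy in the class with $m<R$ pursuers and every initial placement, some evader walk is never captured.

## 3 The Price of Grouping

The graphs below make the evader spell words through its moves. A pursuer that follows closely can use its position to record letters or predict them. A pursuer that falls behind cannot rejoin a check in progress, except by luck. Section 3.1 builds such graphs, and Sections 3.2 and 3.3 apply them to the two policy classes.

### 3.1 From Token Games to Graphs

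**Test.** A *test* of length $T\ge2$ has nonempty alphabets $\Sigma_1,\dots,\Sigma_T$, each of size at most $A$, where $A\ge2$. It has disjoint state sets $Q_0,\dots,Q_T$ with $Q_T=\emptyset$. For each $u\in Q_{t-1}$ and $a\in\Sigma_t$, the test either declares that $u$ *fires* on $a$ or specifies a possibly empty set of successors $\delta(u,a)\subseteq Q_t$. Its *size* is $S=\sum_{t=0}^T(|Q_t|+2)$.

A player places $k$ tokens on $Q_0$, and a speaker names letters $a_1,\dots,a_T$ one at a time. After each letter, the player wins if some token fires. Otherwise the player moves each token to a successor or discards it. We say that *$k$ tokens win* if the player can force a win.

**Graph.** Let $p\ge A$ be an odd prime. For each $t$, partition $\mathbb F_p$ into classes $C_t(a)$, $a\in\Sigma_t$, each with at least $\lfloor p/A\rfloor$ elements. The graph has three kinds of vertices:

- for each *phase* $t\in\{0,\dots,T\}$ and point $h\in\mathbb F_p^2$, the vertices of the *fiber* $\Phi(t,h)=\{(t,h,u):u\in Q_t\cup\{\top,\bot\}\}$;
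- one vertex for each affine line of $\mathbb F_p^2$;
- one *hub*.

Phases are read modulo $T+1$. For a *shift* $\sigma\in\mathbb F_p$, the *$\sigma$-successor* of $\Phi(t,h)$ is $\Phi(t+1,h+(\sigma,\sigma^2))$. The undirected edges are the following.

- **(E1)** Each fiber is a clique. The hub is adjacent to all lines and all $\top$-vertices.
- **(E2)** A line is adjacent to the lines parallel to it, and to all of $\Phi(t,h)$ whenever it contains $h$.
- **(E3)** The vertex $(t,h,u)$ is adjacent to the vertex with last coordinate $v$ in the $\sigma$-successor exactly when one of the following holds:
  - (a) $u=\bot$ or $v=\top$;
  - (b) $u\in Q_t$, and for the letter $a$ with $\sigma\in C_{t+1}(a)$, either $u$ fires on $a$ or $v\in\delta(u,a)$;
  - (c) $t=T$, $u=\top$, and $v\in Q_0$.

A move to a successor fiber is *forward*, and the reverse move is *backward*. A forward move from phase $t<T$ *spells* the letter whose class contains its shift.

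**Lemma 1 (Coordinated pursuit).** *The graph has diameter two and at most $(S+2)p^2$ vertices. If $k\ge2$ tokens win the test, then (G1) holds with $H=2T+6$.*

The lemma uses exactly as many pursuers as tokens, although the evader may use every edge in either direction. This is what lets us separate team sizes $g$ and $g+1$.

**Evader walk.** Fix a distribution on words $a_1\cdots a_T$. The evader starts at $(T,h,\bot)$ with $h$ uniform and moves forward along $\bot$-vertices, in *passes* of $T+1$ steps. In each pass it draws a fresh word and takes a uniform shift to phase $0$. It then spells the word, choosing each shift uniformly in $C_t(a_t)$.

A pursuer *shadows* the evader in a step if it ends that step in the fiber where the evader began it. It *scores* in a pass if, for some $t$:

- it shadows the steps spelling $a_1,\dots,a_t$;
- its last coordinates $u_0,\dots,u_{t-1}$ in these steps form a legal token run for the word;
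- $u_{t-1}$ fires on $a_t$.

For the analysis, all agents keep moving after a capture.

**Lemma 2 (Evasion).** *Suppose that under a given policy each pursuer scores in each pass with probability at most $1/p$, conditional on any history before that pass. Then this walk gives (G2) and (G3) for the policy, with*
$$R=\frac{p}{5A(T+1)}.$$

The proofs are in Appendices A.1 and A.2. Several ingredients are borrowed. Tests are a finite-horizon form of the population games of Bertrand et al. [8]. Dodging pursuers that each block few moves goes back to Aigner and Fromme [9]. Cayley graphs of Sidon-type sets, such as our parabola, are known to require many pursuers [10]. Kinnersley [11] uses cyclic layers to impose a direction on an undirected graph.

### 3.2 Lower Bound for Grouped Policies

In our first test, the speaker says a random word, pauses, and repeats it. Each of $k-1$ *checker* tokens stores one block of the word and fires if that block is repeated incorrectly. One *guesser* token must predict the repetition, and it fires after enough successful rounds.

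A coordinated guesser reads the word off the checkers' positions. A grouped guesser has at most $g-1$ teammates, whose positions cannot hold the word. Filling a player's memory with a word that must be repeated is an idea from repeated games between automata [12]. Dividing a verification among small checkers follows Kozen [13].

**Theorem 1 (Price of grouping).** *Fix an integer $g\ge1$ and a real $\beta\ge0$. For an integer $k>g+\beta$, put*
$$\theta=\frac{k-g-\beta}{2(k-1)}.$$
*In each case below and for all sufficiently large $n$, some diameter-two graph with at most $n$ vertices has a $(k,H,R)$-gap against $(g,\beta)$-grouped policies.*

1. *For fixed $k$: $H=O(\log^2n)$ and $R=\Omega(n^\theta/\log^3n)$.*
2. *For fixed $k$ and fixed $0<\varepsilon<\theta$: $H=O(1)$ and $R\ge n^{\theta-\varepsilon}$.*
3. *For $k=\lceil\log_2n\rceil$: $H=O(\log^2n)$ and $R=\Omega(\sqrt n/\log^{7/2}n)$.*

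*For $g=1$, $\beta=0$, $k=2$, the first case improves to $H=O(\log n)$ and $R=\Omega(\sqrt n/\log^{3/2}n)$.*

The proof, in Appendix A.3, places no limit on the teams' computation.

### 3.3 Lower Bound for Polynomial-Size Policies

A joint network sees every pursuer, so it can remember the word. We therefore let the speaker first say the image of the word under a one-way function and reveal the word afterwards. This is the standard commit-and-reveal pattern [14].

**Assumption 1 (Injective one-way functions).** *There are injective maps $f_\lambda:\{0,1\}^\lambda\to\{0,1\}^{\lambda'}$, computed by circuits of size $\lambda^{O(1)}$, with the following property. For every $c$ and all sufficiently large $\lambda$, no circuit of size $\lambda^c$ recovers a uniform $x$ from $f_\lambda(x)$ with probability above $\lambda^{-c}$.*

**Theorem 2 (Price of polynomial size).** *Suppose Assumption 1 holds, and fix $0<\varepsilon<1/2$. There are diameter-two graphs $G_n$ with at most $n$ vertices such that, for every $C$ and all sufficiently large $n$, $G_n$ has a $(k,H,R)$-gap against policies of size $n^C$, with $k,H\le n^\varepsilon$ and $R\ge n^{1/2-\varepsilon}$.*

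The proof is in Appendix A.4. The theorem covers the sequence model of [1] at any polynomial size and precision, after any amount of training. It also covers DP tables for constant-size teams combined with polynomial-time regrouping or tree search.

## 4 Tightness and Comparisons

### 4.1 Matching Upper Bounds

Lu and Peng [15] and Wagner [16] proved that $O(\sqrt n)$ pursuers suffice at diameter two. Wagner's argument needs no coordination, which gives the first statement below. Both statements are proved in Appendix A.5.

**Proposition 1 (Limits of the gap).** *Let $G$ have diameter two and at most $n$ vertices.*

1. *Some pure, polynomial-time, $(1,0)$-grouped policy with at most $2\sqrt n$ pursuers captures within two steps from every state.*
2. *If (G1) holds and $g<k$, then some pure $(g,k-g)$-grouped policy with fewer than $2k$ pursuers captures within $H+2$ steps from every state.*

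By the first statement, $R\le2\sqrt n$ in both theorems. Hence, for every fixed $g$, the worst-case factor by which grouping increases the number of pursuers needed by a pure policy on diameter-two graphs is $\tilde\Theta(\sqrt n)$. By the second statement, the condition $k>g+\beta$ in Theorem 1 cannot be relaxed.

### 4.2 Consequences for the EPG Settings

Table 1 evaluates Theorem 1 for small memoryless teams.

**Table 1: Pursuers needed by pure grouped policies, up to logarithmic factors**

| Team size $g$ | Coordinated pursuers $k$ that suffice | Lower bound |
|---|---|---|
| 1 | 2 | $n^{1/2}$ |
| 2 | 3 | $n^{1/4}$ |
| 2 | 4 | $n^{1/3}$ |
| 2 | 6 | $n^{2/5}$ |
| 3 | 4 | $n^{1/6}$ |
| 3 | $\lceil\log_2n\rceil$ | $n^{1/2}$ |

**Discounted value.** Let $\tau$ be the capture time. By (G2),
$$\mathbb E[\gamma^\tau]=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[\tau\le t]\le(1-\gamma)\sum_{t\ge0}\gamma^t(t+1)\frac mR=\frac{m}{(1-\gamma)R}.$$
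Fix $\gamma$, for example the value $0.99$ used in [1], and take the second case of Theorem 1. The Nash value with $k$ pursuers is at least the positive constant $\gamma^H$ at every state. Every grouped policy with $o(n^{\theta-\varepsilon})$ pursuers earns $o(1)$, against an evader that never looks at the pursuers.

**Half-adjacent termination.** The six-pursuer experiment in [1] uses three pairs and requires three pursuers adjacent to the evader. Our lower bounds remain valid under this stricter rule.

For the upper bound, note that a pursuer within distance one stays within distance one by moving to the evader's current vertex. So if (G1) holds with $k=4$, six coordinated pursuers win within $3H$ steps, by using four free pursuers to attach one at a time. On the graph of Theorem 1 with $g=2$ and $k=4$, pure policies in pairs need $\tilde\Omega(n^{1/3})$ pursuers to bring even one next to the evader.

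## 5 Conclusion

Grouping can cost a polynomial factor in the number of pursuers, and better team policies cannot remove this cost. On diameter-two graphs its worst case is $\tilde\Theta(\sqrt n)$ for every fixed team size. Under Assumption 1, polynomial-size joint policies have the same worst-case exponent.

We have not determined the best exponent for fixed $k$ when $1<g+\beta<k$. Our graphs have large degrees, and we do not treat exits. The results are consistent with good performance on road networks: on planar graphs, one team of three always suffices [9].

## A Omitted Proofs

We use two facts about the parabola. Let $p$ be odd and $d=(d_1,d_2)\in\mathbb F_p^2$.

- **(P1)** If $d\ne0$, then $(\sigma-\sigma',\sigma^2-\sigma'^2)=d$ has at most one solution. A solution has $d_1\neq0$, so $d$ determines both $\sigma-\sigma'$ and $\sigma+\sigma'$.
- **(P2)** The equation $(\sigma+\sigma',\sigma^2+\sigma'^2)=d$ has at most two solutions, since $\sigma^2+(d_1-\sigma)^2=d_2$ is quadratic in $\sigma$.

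### A.1 Proof of Lemma 1

**Size and diameter.** There are $Sp^2+(p^2+p)+1\le(S+2)p^2$ vertices. Any two are within distance two:

- Two fiber vertices are both adjacent to a line through their points.
- A fiber vertex over $h$ and a line missing $h$ are both adjacent to the parallel line through $h$.
- Two lines are both adjacent to the hub.
- The hub reaches every fiber vertex through a line.

**Strategy.** All pursuers spend the first two steps going to the hub. If the evader is still free, it is now on a fiber vertex other than $\top$. In the third step, all pursuers move to the $\top$-vertex of its fiber.

As long as the evader moves forward, they keep shadowing it. They stay on $\top$-vertices until it has moved from phase $T$ to phase $0$. They then enter $Q_0$ by (E3c) and play the winning token strategy against the spelled letters, using (E3b). A discarded token goes to $\top$.

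Consider a step in which all pursuers shadow the evader and the evader starts on a vertex other than $\top$. It cannot reach the hub. Its options are the following.

- It stays in the fiber or moves to a line. It is captured, by (E1) or (E2).
- It moves forward to a $\top$-vertex, or spells a letter on which a token fires. It is captured, by (E3a) or (E3b).
- It makes another forward move. The same situation then holds in the next step.
- It moves backward to a $\top$-vertex. This edge must come from (E3c), so the step began in phase $0$. Every pursuer has last coordinate in $Q_0\cup\{\top\}$ and is adjacent to the evader's new vertex.
- It moves backward to a vertex other than $\top$.

The move from phase $T$ to phase $0$ occurs within $T+1$ forward steps, and a token fires within $T$ more. So by step $2T+3$ the evader has been captured or has taken the last option.

**After a backward move.** Three further steps suffice, using two pursuers. The first pursuer shadows the evader on $\bot$-vertices, which (E3a) allows after each backward move. A $\bot$-vertex dominates its own fiber, all successor fibers, and the lines through its point. The evader can therefore escape this pursuer only by moving backward or to the hub.

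The second pursuer moves to a line, then to the hub, and then to the $\top$-vertex of the evader's fiber. In the first of these steps the evader cannot reach the hub, because it is not on $\top$. In the second, the hub is occupied. In the third, the second pursuer dominates the hub and all predecessor fibers. Capture occurs by step $2T+6$. ∎

### A.2 Proof of Lemma 2

**Blocked steps.** Suppose the evader begins a step in $\Phi=\Phi(t,h)$. A vertex outside $\Phi$, other than the hub, *blocks* $\sigma$ if it lies in the $\sigma$-successor of $\Phi$ or has a neighbor there. The phases $t,t+1,t+2$ are distinct, and each vertex blocks at most two shifts:

- A line meets the parabola $\{h+(\sigma,\sigma^2)\}$ in at most two points.
- A vertex of phase $t$ outside $\Phi$ blocks at most one shift, by (P1).
- A vertex of phase $t+1$ blocks at most one.
- A vertex of phase $t+2$ blocks at most two, by (P2).
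- Vertices of other phases block none.

Call the step *blocked* if some pursuer's new position blocks the evader's shift. Given the word, the past, and the pursuers' move, the shift is uniform on at least $\lfloor p/A\rfloor\ge p/(2A)$ values. A step is thus blocked with probability at most $4Am/p$.

Call the *start* blocked if a pursuer not on the hub begins in, or adjacent to, the evader's first fiber. Every vertex other than the hub lies in or is adjacent to at most $p$ of the $p^2$ fibers of phase $T$. So the start is blocked with probability at most $m/p$.

**No capture without a block or a score.** Suppose nothing is blocked and nobody scores. We prove by induction that there is no capture, and that every shadowing pursuer is either on $\top$ or at the end of a legal token run begun in phase $0$ of the current pass.

There is no capture at time $0$. In the first step, a pursuer can enter the evader's fiber only from the hub, so it arrives on $\top$.

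Now suppose the claim about shadowing pursuers holds in a step where the evader moves from $\Phi$ to $\Phi'$. Since the step is not blocked, every pursuer in or adjacent to $\Phi'$ is on the hub or in $\Phi$. No token state fires, since nobody scores. The $\bot$-vertex of $\Phi'$ is not adjacent to the hub, to the $\top$-vertex of $\Phi$, or to a token state of $\Phi$ that does not fire. Hence there is no capture.

A pursuer that enters $\Phi'$ in the next step arrives on $\top$, starts a run by (E3c), or extends a run by (E3b). This completes the induction.

**Probability.** Call a pass *bad* if it contains a blocked step or a score. A blocked start makes the first pass bad. The first pass, and each later pass conditional on its past, is bad with probability at most
$$\frac{4A(T+1)m}{p}+\frac mp+\frac mp\le\frac mR.$$
Capture within $t\ge1$ steps requires one of the first $t$ passes to be bad, which gives (G2).

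If the policy is pure and $m<R$, then in each pass some outcome of the evader's choices is not bad. Selecting such an outcome pass after pass gives (G3). ∎

### A.3 Proof of Theorem 1

**The test.** Put $\rho=g-1+\beta$, and let $A\ge2$ be an integer chosen below. Let $\ell$ be the least positive integer with
$$A^{(k-1)\ell}\ge2An^\rho.$$
Put $L=(k-1)\ell$ and $r=\lceil\log_An\rceil$.

The test has $r$ rounds. Each round consists of $L$ *writing* steps with alphabet $\{1,\dots,A\}$, three *blank* steps with a one-letter alphabet, and $L$ *reciting* steps with alphabet $\{1,\dots,A\}$. Thus $T=r(2L+3)$. A token picks one of the following $k$ roles in $Q_0$ and keeps it.

- *Checker $j$*, for $1\le j\le k-1$, deterministically records the $j$-th block of $\ell$ written letters. It fires if a recited letter of that block differs from its record. It erases the record when the round ends.
- The *guesser* has $A$ states before each reciting step, one per predicted letter, and a single state before every other step. It may move to any guesser state of the next phase, except that it has no successor after a wrong prediction. At the last step of the test, it fires on a correct prediction.

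One token in each role wins. The guesser predicts the written letters, so either a checker fires on a wrong repetition or the guesser fires at the end. Also $|Q_t|\le kA^\ell$, so $S=O(kTA^\ell)$.

By Bertrand's postulate, choose a prime $p$ with
$$\tfrac12\sqrt{n/(S+2)}\le p\le\sqrt{n/(S+2)}.\tag{1}$$
We check below that this range lies above $A$ for large $n$. By Lemma 1, the graph has at most $n$ vertices and satisfies (G1) with $H=2T+6$.

**One round.** In each round the evader writes a fresh uniform $x\in\{1,\dots,A\}^L$ and recites the same $x$. No checker run fires on such a word. A pursuer can therefore score only as a guesser that succeeds in all $r$ rounds.

It suffices to treat pure policies, since (G2) is preserved under mixtures. Fix a pursuer $i$ and a round, and condition on the history before the round. Let the writing steps end at time $t_0$, and let $h$ be the evader's point at time $t_0+2$.

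Draw in advance the shift of the third blank step. For each reciting step, also draw one uniform shift from each letter class, to be used if that letter is recited. These choices are independent of $x$ and of the earlier shifts. Condition on them too.

If pursuer $i$ succeeds in the round, then at time $t_0+3$ it is on the unique guesser vertex of the fiber that the evader occupied at time $t_0+2$. Both this vertex and the evader's vertex at time $t_0+3$ are determined by $h$. The rest of the team's view is the tuple $\omega$ of teammates' positions and memory, which takes at most $n^\rho$ values.

For each pair $(h,\omega)$, at most one word $x$ is predicted correctly. Indeed, $(h,\omega)$ determines the first prediction. Together with $x_1,\dots,x_{j-1}$, it determines the evader's path and the team's states up to the choice of the $j$-th prediction, because the team sees no other pursuer. Success therefore fixes $x_1,x_2,\dots,x_L$ in turn.

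So success implies $x\in X_h$, where for each value of $h$ the set $X_h$ is fixed and has at most $n^\rho$ words. The first two blank shifts are uniform in $\mathbb F_p$. By (P2), conditional on $x$, each value of $h$ has probability at most $2/p^2$. Hence
$$\Pr[\text{success in the round}]\le\sum_{h}\sum_{x\in X_h}A^{-L}\cdot\frac2{p^2}\le\frac{2n^\rho}{A^L}\le\frac1A.$$
This holds for every earlier history. Pursuer $i$ thus scores with probability at most $A^{-r}\le1/n\le1/p$, and Lemma 2 applies.

**Parameters.** Minimality of $\ell$ gives $A^{(k-1)(\ell-1)}<2An^\rho$. Since $\rho/(k-1)=1-2\theta$, it follows that
$$A^\ell\le2A^2n^{1-2\theta},\qquad L\le k+1+\rho r,\qquad T=O\big(r(k+\rho r)\big).$$
By (1) and Lemma 2,
$$p=\Omega\!\left(\frac{n^\theta}{A\sqrt{kT}}\right),\qquad R=\Omega\!\left(\frac{n^\theta}{A^2k^{1/2}T^{3/2}}\right).$$

1. For fixed $k$, take $A=2$. Then $T=O(\log^2n)$, and $T=O(\log n)$ when $\rho=0$.
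2. For fixed $k$ and $\varepsilon$, take $A=\lceil n^{\varepsilon/3}\rceil$. Then $T=O(1)$ and $R=\Omega(n^{\theta-2\varepsilon/3})$.
3. For $k=\lceil\log_2n\rceil$, take $A=2$. Then $n^\theta=\Omega(\sqrt n)$ and $T=O(\log^2n)$.

In every case $\sqrt{n/(S+2)}/A\to\infty$, so the prime exists, is odd, and exceeds $A$ for large $n$. The stated bounds follow. ∎

### A.4 Proof of Theorem 2

**The test.** Fix a polynomial-size circuit of fan-in two for $f_\lambda$. The test has binary alphabets. Its word consists of a string $y\in\{0,1\}^{\lambda'}$, then a string $x\in\{0,1\}^\lambda$, and then a claimed value for each gate in topological order.

There is one checker for each gate, which fires if the claimed value is inconsistent with the gate's inputs. There is one checker for each output bit, which fires if that bit differs from the corresponding bit of $y$. Each checker stores at most two letters. A guesser, defined as in Appendix A.3, predicts the letters of $x$ and fires on the last of them if all its predictions are correct.

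One token in each role wins. The guesser predicts the unique preimage of $y$, if there is one. Either $x$ is this preimage and the guesser fires, or $f_\lambda(x)\ne y$ and a checker fires.

For some constant $c$, the number of roles $k$, the length $T$, and the size $S$ are at most $\lambda^c$. Take $\lambda=\lfloor n^{\varepsilon/(2c)}\rfloor$ and choose $p$ by (1). For large $n$, Lemma 1 gives (G1) with $k,H\le n^\varepsilon$. Moreover,
$$\frac{p}{10(T+1)}=\Omega(n^{1/2-3\varepsilon/4}),$$
which is at least $n^{1/2-\varepsilon}$ for large $n$.

**Scoring inverts $f_\lambda$.** In each pass, the evader draws a uniform $x$ and spells $f_\lambda(x)$, then $x$, then the true gate values. No checker run fires. We may assume $m\le n$, since (G2) and (G3) are trivial otherwise.

Suppose that after some history, pursuer $i$ scores with probability above $1/p$. Hardwire $i$, all positions, and the policy's memory at the start of the pass. On input $y$, simulate the pass while the evader spells $y$.

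In each of the next $\lambda$ steps, compute the pursuers' move first. If pursuer $i$ shadows the evader on a prediction state, use that prediction as the evader's letter. Otherwise abort. Output the $\lambda$ letters.

Couple this simulation with the real pass by using the same policy bits, the same shift to phase $0$, and the same pre-drawn shift for each step and letter. Whenever pursuer $i$ scores in the real pass, the two runs agree through the spelling of $x$, and the simulation outputs $x$.

Fixing the best random choices gives a circuit of size $n^{O(1)}=\lambda^{O(1)}$ that inverts $f_\lambda$ with probability above $1/p\ge\lambda^{-O(1)}$. For large $n$ this contradicts Assumption 1. Lemma 2 now gives (G2) and (G3). ∎

### A.5 Proof of Proposition 1

**First statement.** We follow [16]. Start with $U=V(G)$. While some closed neighborhood $N[v]$ contains more than $\sqrt n$ vertices of $U$, make $v$ a *post* and delete $N[v]$ from $U$. This produces at most $\sqrt n$ posts. Assign one pursuer to each post. It walks there in at most two steps and stays.

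Add $\lfloor\sqrt n\rfloor$ further pursuers. When the evader is at $e$, the $i$-th of them takes the $i$-th vertex of $N[e]\cap U$ in a fixed order, if there is one, and moves to within distance one of it. One step suffices because the diameter is two.

After the second step, the evader is either outside $U$, and hence within distance one of an occupied post, or on a vertex covered by one of the further pursuers. Each pursuer uses only its own position and the evader's.

**Second statement.** Cover the $k$ roles of the DP policy by $\lceil k/g\rceil$ sets of size $g$, and assign one team to each set. This uses fewer than $2k$ pursuers. All of them walk to one fixed vertex in the first two steps.

Each team then simulates the pure $k$-pursuer DP policy from that vertex. It plays its own $g$ roles and stores the other $k-g$ positions in at most $n^{k-g}$ memory states. All teams see the same evader, so their simulations agree. Every role is played by a real pursuer, and capture follows within $H$ further steps. ∎
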